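# Learning to create from arbitrary data is no harder than NP on average

Claude

*Autonomous unpublished manuscript*

## Abstract

We study "learning to create" (LTC), the problem of learning to generate new samples from a distribution, when nothing is assumed about the source of the data. Xiao (COLT '10) showed that LTC is as hard as PAC learning on efficiently samplable inputs, and that unsamplable inputs present a relativization barrier. Later worst-case to average-case reductions for learning circuits and samplers also require samplable data. We show that creating does not require it. If **NP** is easy on average, then one polynomial-time algorithm, given samples from an *arbitrary* distribution, outputs a generator that competes with every generator of a given circuit size. Its log-likelihood is at most $\varepsilon$ below that of the best such generator, and its variation distance from the data distribution is at most $2\cdot\mathrm{opt}+\varepsilon$, where the factor 2 is optimal. It suffices to assume that hitting set generators do not exist, and for non-uniform learners that also evaluate probabilities this assumption is necessary. We also show that on arbitrary data Xiao's comparison is reversed: robust creating reduces to agnostic learning of circuits, and there is no relativizing reduction in the other direction.

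## 1 Introduction

Picture a student who wants to compose like an old master and has only an archive to learn from. Some of its scores are genuine, some were altered by copyists, and some are forgeries. Even if the master's own method was simple, the process that produced the archive need not be. We can still ask the student to account for the archive as well as any simple method does. We can also ask that forgeries spoil the student's music only in proportion to their number.

Kearns et al. [24] formalized the clean version of this task, and Xiao [30] named it *learning to create* (LTC). The learner sees samples from a small unknown circuit and must output a circuit generating nearly the same distribution. Xiao compared LTC with PAC learning, or "learning to appreciate", by considering the complete problem of each model. He proved that an LTC algorithm for all small circuits yields a PAC learner for all small circuits, provided the inputs are efficiently samplable. He also gave an oracle relative to which the proviso cannot be removed.

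The same proviso appears in the later theory. If **NP** is easy on average, then one can learn to appreciate [18] and to create [20] from efficiently samplable data. For appreciating, an oracle again shows that relativizing proofs cannot go further [18]. This suggests that arbitrary data is out of the reach of average-case algorithms. Our main theorem shows that for creating it is not.

We call the problem *agnostic LTC*, and give formal definitions in Section 2. Let $\Delta$ denote total variation distance.

**Theorem 1.1** (Agnostic LTC is easy if **NP** is easy on average)**.** *Suppose that $\mathbf{DistNP}\subseteq\mathbf{AvgBPP}$, or only that hitting set generators do not exist (Definition 2.6). Then there is an algorithm that takes $s$, $\varepsilon$ and samples from an arbitrary distribution $D$ on $\{0,1\}^n$, runs in time $\mathrm{poly}(n,s,1/\varepsilon)$, and outputs a circuit sampling a distribution $q$. With probability $1-\varepsilon$, every $Q$ sampled by a circuit of size $s$ satisfies*

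$$\mathrm{KL}(D\|q)\le \mathrm{KL}(D\|Q)+\varepsilon\qquad\text{and}\qquad \Delta(q,Q)\le\Delta(D,Q)+\varepsilon .$$

*The algorithm also outputs an evaluator for $q$, in the sense of Definition 2.4.*

The first inequality is improper maximum likelihood estimation over all small generators. This includes latent-variable models, whose likelihoods are #**P**-hard to compute.

The second inequality is robust estimation. If an unbounded adversary moves an $\eta$ fraction of the mass of $Q$, the learner recovers $Q$ to within $\eta+\varepsilon$. This is meaningful even when most of the data is corrupt. It implies $\Delta(q,D)\le 2\min_Q\Delta(D,Q)+\varepsilon$, and no learner with polynomially many samples can improve the factor 2 [7].

In the contrapositive, if either task is hard for some family of small generators on some data, however complex the data may be, then **NP** is hard on average. In particular, an **NP**-hardness proof for either improper task would base the average-case hardness of **NP** on its worst-case hardness.

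Our second result is that on arbitrary data, creating is the easier of Xiao's two tasks.

**Theorem 1.2** (Creating vs. appreciating on arbitrary data)**.** *If $\mathsf{SIZE}(n^2)$ is agnostically learnable with respect to all distributions, then agnostic LTC is solvable in variation distance. On the other hand, there is an oracle relative to which the full conclusion of Theorem 1.1 holds and PAC learning polynomial-size circuits is hard.*

Finally, the assumption in Theorem 1.1 is necessary up to uniformity.

**Theorem 1.3** (Characterizing agnostic LTC)**.** *Polynomial-size circuits can solve agnostic LTC in likelihood (Definition 2.5, which includes an evaluator) if and only if there are no hitting set generators against polynomial-size circuits.*

### 1.1 Relation to previous work

**Learning when NP is easy on average.** Building on Hirahara's worst-case to average-case reductions [16, 17], Hirahara and Nanashima [18] obtained agnostic learning of circuits on unknown samplable distributions. The assumption was weakened in [9, 8]. The closest result to ours is that of Hirahara and Nanashima [20], who solve LTC, and more generally extrapolate efficiently generated sequences, if **NP** is easy on average. Average-case learners from the absence of one-way functions appear in [22, 19], and [10] surveys the area. These results assume that the data has an efficient source, and the running time depends on the complexity of that source. They give no polynomial bound once one percent of the data is arbitrary. In Theorem 1.1, $s$ bounds only the generators we compete with.

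**Agnostic distribution learning.** The *proper* likelihood problem, in which the output must belong to the given family, is easy exactly when $\mathbf{NP}\subseteq\mathbf{BPP}$; see Abe and Warmuth [1] and Hiroka, Hsieh and Morimae [21]. The latter paper also gives a learner for variation distance that uses a $\Sigma_3^p$ oracle. The guarantee $\Delta(q,Q)\le\Delta(D,Q)+\varepsilon$ comes from Bousquet, Kane and Moran [4], who achieve it for finite classes of explicitly given distributions. Our class is exponentially large, and its members are given only by samplers.

**Techniques.** We use the hashing argument of Impagliazzo and Levin [22], which also underlies the coding theorem of [27]. We use the passage from refuting to learning [29, 26], and Hirahara's reconstruction procedure for the direct product generator [17]. Our final step is a boosting procedure in the style of regularity and multicalibration [28, 15], which was applied to density ratios in [13]. Casacuberta et al. [6] handle level sets by modifying the data rather than the class of tests, and we use a similar device.

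The main new idea is to learn first a prefix code that is within $O(\log(s/\varepsilon))$ bits of *every* size-$s$ generator on almost all of the data. We then remove the remaining loss in the space of codewords. In both steps the current hypothesis only filters the data, and is never part of a circuit that we compete with. This allows polynomially many rounds in polynomial time.

## 2 Preliminaries

### 2.1 Notation and basic lemmas

For a signed measure $P$ and a function $\phi$ on a finite set, we write $P(\phi)=\sum_x P(x)\phi(x)$. We identify sets with their indicator functions, and write $U$ for the uniform distribution on the cube under discussion. The *overlap* of nonnegative functions is $\mathrm{ov}(P,Q)=\sum_x\min(P(x),Q(x))$. For distributions it equals $1-\Delta(P,Q)$. KL divergence is in nats, $\log$ is to base 2, and a "power of two" may have a negative exponent.

The size of a circuit is its number of wires, including inputs and outputs. A circuit of size $t$ can be described by $t^2$ bits once $t$ exceeds a constant. We let $\mathsf{Samp}(s)$ be the set of distributions generated by circuits of size at most $s$ on uniform input. We always assume $s\ge n$.

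A *code of length $k$* is a pair of circuits $\mathrm{Enc}:\{0,1\}^n\to\{0,1\}^k$ and $\mathrm{Dec}:\{0,1\}^k\to\{0,1\}^n$. It *covers* $x$ if $\mathrm{Dec}(\mathrm{Enc}(x))=x$. Let $T$ be a Boolean circuit on pairs $(H,z)\in\mathbb F_2^{k\times n}\times\mathbb F_2^k$, and define

$$\mathrm{adv}_T(x)=\mathbb E_H[T(H,Hx)]-U(T).$$

The following lemma is standard. We prove the form we need in the appendix.

**Lemma 2.1** (Reconstruction; cf. [12, 17])**.** *There is a randomized algorithm that, given $T$ and $\beta\in(0,1)$, runs in time $\mathrm{poly}(|T|,1/\beta)$ and outputs a code of length $k+O(\log(nk/\beta))$. Every $x$ with $\mathrm{adv}_T(x)\ge\beta$ is covered with probability at least $\beta/(2k)$.*

### 2.2 Learning to appreciate

**Definition 2.2** (Agnostic learning [25])**.** A class $\mathcal F$ is *agnostically learnable* if some algorithm does the following in time $\mathrm{poly}(n,1/\varepsilon)$. Given samples from any distribution $(X,Y)$ on $\{0,1\}^{n+1}$, it outputs with probability $1-2^{-n}$ a circuit $T$ with $\Pr[T(X)\ne Y]\le\min_{f\in\mathcal F}\Pr[f(X)\neq Y]+\varepsilon$. *PAC learning* is the special case where $Y=f(X)$ for some $f\in\mathcal F$.

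**Remark 2.3.** By padding the inputs, a learner for $\mathsf{SIZE}(n^2)$, the class of functions with circuits of size $n^2$, handles circuits of any size $t$ with any failure probability $\delta$, in time $\mathrm{poly}(t,1/\varepsilon,\log(1/\delta))$.

### 2.3 Learning to create

**Definition 2.4.** A *model* is a pair of circuits $(h,e)$. The *generator* $h$ samples a distribution $q$ on $\{0,1\}^n$. The *evaluator* $e$ computes a rational number with $0<e(x)\le q(x)$ for every $x$.

**Definition 2.5** (Agnostic LTC)**.** Consider an algorithm that takes $s$, $\varepsilon$ and samples from an arbitrary distribution $D$ on $\{0,1\}^n$, and runs in time $\mathrm{poly}(s,1/\varepsilon)$. It solves agnostic LTC *in likelihood* if with probability $1-\varepsilon$ it outputs a model satisfying

$$\mathbb E_{x\sim D}\left[\ln\frac{Q(x)}{e(x)}\right]\le\varepsilon\qquad\text{for all }Q\in\mathsf{Samp}(s),\tag{2.1}$$

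where $\ln 0=-\infty$. It solves agnostic LTC *in variation distance* if the same holds with (2.1) replaced by

$$\mathrm{ov}(e,Q)\ge \mathrm{ov}(D,Q)-\varepsilon\qquad\text{for all }Q\in\mathsf{Samp}(s).\tag{2.2}$$

Since $q\ge e$, these conditions imply the two inequalities in Theorem 1.1.

### 2.4 Hitting set generators and inverters

**Definition 2.6.** We say that *hitting set generators (HSG) do not exist* if the following holds. For every polynomial-time computable family $G_L:\{0,1\}^{L-\lceil\sqrt L\rceil}\to\{0,1\}^L$, there is a probabilistic polynomial-time $R$ such that for all large $L$:

1. $\Pr[R(y)=1]\ge 9/10$ for every $y$ in the range of $G_L$;
2. $\Pr[R(y)=1]\le 3/5$ for uniform $y\in\{0,1\}^L$.

In the non-uniform version, $R$ may be a family of polynomial-size circuits.

If $\mathbf{DistNP}\subseteq\mathbf{AvgBPP}$, then HSG do not exist. Indeed, the range of $G$ is an **NP** language of density $o(1)$. Take an errorless heuristic for it under the uniform distribution, with its error reduced by repetition (see [3]). Let $R$ output 0 when the heuristic answers "no", and 1 otherwise.

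We also use the construction of pseudorandom functions from distributionally one-way functions, in its contrapositive form for circuits.

**Theorem 2.7** ([23, 14, 11]; see also [2] and [30, Theorem 2.9])**.** *Suppose there are a polynomial $p$ and a probabilistic polynomial-time oracle algorithm with the following property. For every circuit $f:\{0,1\}^a\times\{0,1\}^a\to\{0,1\}$ of size $t$ with $p(t)\le 2^a$, the algorithm, given $1^a$ and $1^t$, distinguishes $f(\mathit{key},\cdot)$ for a random key from a random function with advantage $1/p(t)$. Then there is a randomized algorithm $I$ that, given any circuit $C$ and $\delta>0$, runs in time $\mathrm{poly}(|C|,1/\delta)$ and satisfies, for uniform $z$,*

$$\Delta\big((z,C(z)),\ (I(C,\delta,C(z)),C(z))\big)\le\delta .$$

## 3 Detecting that data is not uniform

We use the assumptions of Theorems 1.1 and 1.2 only through one primitive. It finds a weak distinguisher between the data and the uniform distribution whenever some small circuit witnesses a difference between them.

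**Definition 3.1.** Let $V$ be a distribution on $\{0,1\}^N$, let $t\ge N$, and let $\gamma\in(0,1)$.

- $V$ is *$(t,\gamma)$-biased* if some Boolean circuit $\phi$ of size at most $t$ has $V(\phi)\ge U(\phi)+\gamma$.
- $V$ is *$(t,\gamma)$-compressible* if there are $P\in\mathsf{Samp}(t)$, $\kappa>0$ and $\phi:\{0,1\}^N\to[0,1]$ such that $\phi\le\kappa 2^NP$ pointwise and $V(\phi)\ge\kappa+\gamma$.

In the second case $\phi$ need not be efficiently computable.

**Definition 3.2.** A *detector* takes $t$, $\gamma$ and samples from an arbitrary $V$. For a fixed polynomial $p$, it runs in time $p(t/\gamma)$ and outputs a Boolean circuit $T$. Whenever $V$ is $(t,\gamma)$-biased,

$$\mathbb E_T[V(T)-U(T)]\ge 1/p(t/\gamma).$$

The detector is *strong* if this also holds whenever $V$ is $(t,\gamma)$-compressible.

Note that the size of $T$ does not depend on the cost of producing samples from $V$.

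**Lemma 3.3.** *If $\mathsf{SIZE}(n^2)$ is agnostically learnable, then a detector exists.*

*Proof.* Choose a uniform label. Draw the example from $V$ if the label is 1, and from $U$ otherwise. A circuit $T$ has error $\frac12-\frac12(V(T)-U(T))$. Run the learner with accuracy $\gamma/4$ and failure probability $\gamma/8$. If $V$ is biased, a successful run has advantage at least $\gamma/2$. The expected advantage is therefore at least $\gamma/4$. ■

**Lemma 3.4.** *If HSG do not exist, then a strong detector exists.*

*Proof.* **Biased distributions are compressible:** let $\phi$ witness that $V$ is biased, and put $a=U(\phi)$. Let $P$ draw $M=\lceil2/\gamma\rceil$ uniform strings and output the first one accepted by $\phi$, or $0^N$ if there is none. If $\phi(u)=1$, then

$$2^NP(u)\ge\sum_{i=0}^{M-1}(1-a)^i\ge\frac1{a+1/M},$$

using $(1-a)^M\le1/(1+aM)$. Taking $\kappa=a+1/M$ shows that $V$ is $(O(t/\gamma),\gamma/2)$-compressible. It therefore suffices to treat a $(t,\gamma)$-compressible $V$, and we may assume that $\gamma$ is a power of two.

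**A sampler that beats the uniform distribution:** let $P,\kappa,\phi$ be witnesses. Round $\kappa$ up to a multiple of $\gamma/2$, so that $\kappa\le1$ and $V(\phi)\ge\kappa+\gamma/2$. Put $\theta=\gamma/4$ and

$$P'=(1-\theta\kappa)U+\theta\kappa P.$$

Then $P'\in\mathsf{Samp}(t')$ for a known bound $t'=O(t+\log(1/\gamma))$, and $2^NP'\ge1+\theta(\phi-\kappa)$.

Let $Z=\ln(1+\theta(\phi-\kappa))$. We have $|Z|\le\gamma/2$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we also have $V(Z)\ge\theta\gamma/2-\theta^2=\gamma^2/16$. For a large constant $C$, set

$$m=\lceil Ct'^2/\gamma^4\rceil,\qquad d=\lfloor m\gamma^2/32\rfloor-5,\qquad k=Nm-d.$$

Draw $\bar u=(u_1,\dots,u_m)$ from $V^m$. By Chebyshev's inequality, $\sum_iZ(u_i)\ge m\gamma^2/32$ except with probability $256/(m\gamma^2)\le1/32$. In that case

$$(P')^m(\bar u)\ge 2^{-Nm+d+5}=32\cdot2^{-k}.\tag{3.1}$$

**Defining $G$:** let $f:\{0,1\}^k\to\{0,1\}^{t'm}$ be a random affine Toeplitz map. It is described by $k+2t'm-1$ uniform bits, and its values are uniform and pairwise independent. Let $S:\{0,1\}^{t'm}\to\{0,1\}^{Nm}$ consist of $m$ copies of the sampler for $P'$.

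If (3.1) holds, the expected number of $z\in\{0,1\}^k$ with $S(f(z))=\bar u$ is at least 32. By Chebyshev's inequality, such a $z$ exists except with probability $1/32$.

The pair $(f,\bar u)$ has length $L\le4t'm$. When $z$ exists, the pair is determined by the numbers $(N,t',m,k)$, the map $f$, the sampler for $P'$, and $z$. These take

$$L-d+t'^2+O(\log L)\le L-\lceil\sqrt L\rceil$$

bits if $C$ is large. Let $G_L$ parse its seed in this format, ignoring trailing bits, and output $(f,S(f(z)))$. If the seed is malformed or its parameters do not give length $L$, it outputs $0^L$. This is a single polynomial-time family, independent of $V$, $t$ and $\gamma$. Let $R$ be the algorithm that Definition 2.6 provides for it. Enlarging $C$ makes $L$ large enough for $R$.

**The detector:** $R(f,\bar u)=1$ with probability at least $\frac{15}{16}\cdot\frac9{10}>\frac45$ when $\bar u\sim V^m$, and at most $\frac35$ when $\bar u$ is uniform. Choose $i\in[m]$, $f$ and the coins of $R$ at random. Draw $u_1,\dots,u_{i-1}$ from $V$ and $u_{i+1},\dots,u_m$ from $U$. Output

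$$T(u)=R(f,u_1,\dots,u_{i-1},u,u_{i+1},\dots,u_m).$$

The hybrids telescope, so $\mathbb E[V(T)-U(T)]\ge1/(5m)$. ■

A detector also implies that the truncated densities of small samplers are approximated by small circuits. Our algorithms never construct these circuits; we need only their existence. The proof is in the appendix.

**Lemma 3.5.** *Suppose a detector exists. Let $P\in\mathsf{Samp}(t)$ be a distribution on $\{0,1\}^N$, let $r=2^NP$, and let $W\ge1$ and $\delta\in(0,1]$. Then there is a circuit $\hat r:\{0,1\}^N\to[0,W]$ of size $\mathrm{poly}(t,W,1/\delta)$ such that*

$$(U+P)\big(|\hat r-\min(r,W)|\big)\le\delta .$$

## 4 Detecting implies solving agnostic LTC

**Theorem 4.1.** *If a detector exists, then agnostic LTC is solvable in variation distance. If a strong detector exists, then one algorithm achieves (2.1) and (2.2) simultaneously.*

Together with Lemma 3.4, this proves Theorem 1.1.

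It is natural to try to reweight the uniform distribution until it resembles the data. But a generator may live on an exponentially sparse set, and we could not sample from weights that large. We therefore first learn an encoding under which every small generator has polynomially bounded density on almost all of the relevant data. After that, polynomially bounded weights suffice.

### 4.1 A code and a reweighting

**Lemma 4.2** (Learning a code)**.** *Suppose a detector exists. There is an algorithm that takes $s$, a power of two $\alpha\le1/2$, and samples from $D$, and runs in time $\mathrm{poly}(s/\alpha)$. It outputs circuits for a prefix-free encoding $c:\{0,1\}^n\to\{0,1\}^{\le N}$ and for a decoder $\pi:\{0,1\}^N\to\{0,1\}^n$, with $\pi(u)=x$ whenever $c(x)$ is a prefix of $u$. Here $2^N\le2^nK$ for a known power of two $K=\mathrm{poly}(s/\alpha)$.*

*Put $\mu(x)=2^{-|c(x)|}$. With probability $1-\alpha$, for every $Q\in\mathsf{Samp}(s)$ the set $\{x:Q(x)>K\mu(x)\}$ has mass at most $(n+1)\alpha$ under the measure $\min(D,Q)$. If the detector is strong, the same bound holds under $D$.*

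**Lemma 4.3** (Learning weights)**.** *Suppose a detector exists. There is an algorithm that takes $t\ge N$, powers of two $\eta\le1/8$ and $W\ge2$, and samples from an arbitrary distribution $X$ on $\{0,1\}^N$. It runs in time $\mathrm{poly}(t,W,1/\eta)$ and outputs a circuit $w:\{0,1\}^N\to[\eta,W+1]$ with dyadic values. For $1\le i<W/\eta$, let $L_i=\{u:i\eta\le w(u)<(i+1)\eta\}$. With probability $1-\eta$, the following hold.*

*(a) $U(w)\le1+\eta$.*

*(b) For every $i$ and every Boolean circuit $\phi$ of size at most $t$,*
$$(1-\eta)X(\phi\mathbf 1_{L_i})\le U(w\phi\mathbf 1_{L_i})+\eta^2/W.$$

*(c) If the detector is strong, then for every $P\in\mathsf{Samp}(t)$, with $r=2^NP$,*
$$X\Big(\frac rw\,\mathbf 1_{\{r\le\eta W\}}\Big)\le1+5\eta .$$

We first derive the theorem from these lemmas, and then prove them.

### 4.2 Proof of Theorem 4.1

*Proof.* **Defining the learning algorithm:** let $\eta$ be the largest power of two that is at most $\varepsilon/16$. Since $K=\mathrm{poly}(s/\alpha)$, we can choose a power of two $\alpha=1/\mathrm{poly}(s/\eta)$ such that

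$$(n+1)\,\alpha\,\big(1+n+\ln(K/\eta)\big)\le\eta.\tag{4.1}$$

Run the algorithm of Lemma 4.2. Let $S_x\subseteq\{0,1\}^N$ be the set of strings with prefix $c(x)$. These sets are disjoint, and $U(S_x)=\mu(x)$. For a distribution $Y$ on $\{0,1\}^n$, let $\tilde Y$ draw $x\sim Y$ and output a uniform element of $S_x$. This operation preserves overlaps.

For $Q\in\mathsf{Samp}(s)$, put $r=2^N\tilde Q$. Then $r$ equals $Q(x)/\mu(x)$ on $S_x$, vanishes outside these sets, and is at most $2^nK$. Let $\mathsf{Bad}=\{r>K\}$. By Lemma 4.2, $\mathsf{Bad}$ has mass at most $(n+1)\alpha$ under $\min(\tilde D,\tilde Q)$. If the detector is strong, the same holds under $\tilde D$.

Put $W=K/\eta$. Let $\hat r$ be given by Lemma 3.5 for $\tilde Q$, with cap $W$ and error $\eta$. There is a bound $t=\mathrm{poly}(s/\eta)$, independent of $Q$, on the size of a sampler for $\tilde Q$ and on the sizes of the circuits $\mathbf 1_{\{\hat r\ge i\eta\}}$ for $i<W/\eta$. Run the algorithm of Lemma 4.3 on $X=\tilde D$ with parameters $t,\eta,W$, and obtain $w$. Define

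$$v(x)=U(w\mathbf 1_{S_x})=\mu(x)\cdot\mathbb E_{u\in S_x}[w(u)].$$

**The generator:** $h$ makes $2W/\eta^2$ trials. Each trial draws a uniform $u$ and accepts it with probability $w(u)/(2W)$. Then $h$ outputs $\pi(u)$ for the first accepted $u$, or $0^n$ if there is none. Since $U(w)\ge\eta$, all trials fail with probability at most $\eta$. By (a),

$$q(x)\ge\frac{1-\eta}{1+\eta}\,v(x)\ge(1-2\eta)v(x).$$

**The evaluator:** choose and fix $\mathrm{poly}(n,W,1/\eta)$ random $N$-bit strings. Given $x$, use a prefix of each to extend $c(x)$ to length $N$, and let $\bar w(x)$ be the average of $w$ over these extensions. By Hoeffding's inequality and a union bound, with probability $1-\eta$ the value $\bar w(x)$ is within $\eta^2$ of $\mathbb E_{u\in S_x}[w(u)]$ for every $x$. Since $w\ge\eta$, it is then within a factor $1\pm\eta$. Set $e(x)=(1-3\eta)\mu(x)\bar w(x)$. Then

$$0<(1-4\eta)v(x)\le e(x)\le(1-2\eta)v(x)\le q(x).\tag{4.2}$$

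The algorithm runs in polynomial time, and all its steps succeed with probability at least $1-\alpha-2\eta\ge1-\varepsilon$. Assume that they do, and fix $Q\in\mathsf{Samp}(s)$.

**Analyzing the likelihood:** suppose the detector is strong. We may assume that $Q>0$ on the support of $D$. By Jensen's inequality on each $S_x$,

$$\mathbb E_{x\sim D}\ln\frac{Q(x)}{v(x)}\le\mathbb E_{u\sim\tilde D}\ln\frac{r(u)}{w(u)}.$$

Outside $\mathsf{Bad}$ we have $r\le K=\eta W$, so we can apply $\ln z\le z-1$ and (c). On $\mathsf{Bad}$ we use $r/w\le2^nK/\eta$. By (4.1), the right side is at most

$$(1+5\eta)-\big(1-\tilde D(\mathsf{Bad})\big)+\tilde D(\mathsf{Bad})\big(n+\ln(K/\eta)\big)\le6\eta .$$

By (4.2), replacing $v$ with $e$ adds at most $-\ln(1-4\eta)\le8\eta$. This proves (2.1).

**Analyzing the variation distance:** let

$$A=\bigcup_i\big(L_i\cap\{\hat r\ge i\eta\}\big),\qquad \zeta=|\hat r-\min(r,W)|,$$

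so that $U(\zeta)\le\eta$. Summing (b) over the fewer than $W/\eta$ levels gives

$$\tilde D(A)\le U(w\mathbf 1_A)+2\eta.\tag{4.3}$$

On $A$ we have $r\ge\hat r-\zeta\ge w-\eta-\zeta$. Hence $\min(w,r)\ge w-\eta-\zeta$ there.

Outside $A\cup\mathsf{Bad}$ we have $r\le K\le W$, and we claim that $\min(w,r)\ge r-\zeta$. This is clear if $w\ge W$. Otherwise the point lies in some $L_i$, and $r-\zeta\le\hat r<i\eta\le w$.

Let $A'$ be the complement of $A\cup\mathsf{Bad}$. Combining these bounds with (4.3) and (4.1),

$$\begin{aligned}U(\min(w,r))&\ge U(w\mathbf 1_A)+\tilde Q(A')-2\eta\\ &\ge\tilde D(A)+\tilde Q(A')-4\eta\\ &\ge \mathrm{ov}(\tilde D,\tilde Q)-(n+1)\alpha-4\eta\ \ge\ \mathrm{ov}(D,Q)-5\eta .\end{aligned}$$

The contribution of $S_x$ to the left side is at most $\min(v(x),Q(x))$, and $r$ vanishes outside these sets. So $\mathrm{ov}(v,Q)\ge\mathrm{ov}(D,Q)-5\eta$. By (4.2), $\mathrm{ov}(e,Q)\ge\mathrm{ov}(v,Q)-4\eta$. This proves (2.2). ■

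### 4.3 Learning the code

We hash the part of the data that we cannot yet encode. If some generator assigns high probability to a noticeable portion of that part, then the hash values are detectably non-uniform. The resulting distinguisher lets us encode *some* new points. They may have nothing to do with that generator, and may all be corruptions. This is harmless, because the total mass that can be encoded is 1.

*Proof of Lemma 4.2.* Let $M_Q=D$ if the detector is strong, and $M_Q=\min(D,Q)$ otherwise. Fix $\ell\in\{0,\dots,n\}$, and put $\Lambda=8/\alpha$ and $k=\ell+\log\Lambda$. Call $B\subseteq\{0,1\}^n$ *deficient* if for some $Q\in\mathsf{Samp}(s)$,

$$M_Q\big(\{x\notin B:Q(x)\ge2^{-\ell}\}\big)>\alpha .$$

Define $V_B$ as follows. Draw $x\sim D$ and a uniform $H\in\mathbb F_2^{k\times n}$. If $x\notin B$, output $(H,Hx)$. Otherwise output $(H,z)$ for a uniform $z$.

**Claim 4.4.** *There is $t=\mathrm{poly}(s/\alpha)$, independent of $B$, such that the following holds for every deficient $B$. If $M_Q=D$, then $V_B$ is $(t,\alpha/4)$-compressible. If $M_Q=\min(D,Q)$, then $V_B$ is $(t,\alpha/4)$-biased.*

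To prove the claim, let $Q$ witness deficiency. Let $P$ be the distribution of $(H,Hx)$ for $x\sim Q$. It has a sampler of size $\mathrm{poly}(s/\alpha)$, and its density with respect to $U$ is

$$r(H,z)=2^k\,Q(\{x:Hx=z\}).$$

Let $A=\{r\ge\Lambda\}$. If $Q(x)\ge2^{-\ell}$, then $(H,Hx)\in A$ for every $H$.

If $M_Q=D$, it follows that $V_B(A)>\alpha$. Since $\mathbf 1_A\le r/\Lambda$, the choices $\phi=\mathbf 1_A$ and $\kappa=1/\Lambda=\alpha/8$ witness compressibility.

If $M_Q=\min(D,Q)$, apply Lemma 3.5 to $P$ with cap $\Lambda$ and error 1, and let $\phi=\mathbf 1_{\{\hat r\ge\Lambda/2\}}$. Since $U(\hat r)\le2$, we have $U(\phi)\le4/\Lambda$. On $A\setminus\phi$ the approximation error exceeds $\Lambda/2$, so $P(A\setminus\phi)\le2/\Lambda$.

Now weight each $x\notin B$ with $Q(x)\ge2^{-\ell}$ by $M_Q(x)$, and consider the resulting measure on pairs $(H,Hx)$. It has mass more than $\alpha$, is supported in $A$, and is bounded pointwise by both $P$ and $V_B$. Therefore $V_B(\phi)\ge\alpha-2/\Lambda$, and

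$$V_B(\phi)-U(\phi)\ge\alpha-6/\Lambda=\alpha/4.$$

This proves the claim.

**The algorithm for one value of $\ell$:** let $\beta=1/(2p(4t/\alpha))$, where $p$ is the detector's polynomial. Start with no codes, and repeat the following $J=\lceil2k(n+1)/(\alpha\beta^2)\rceil$ times.

1. Let $B$ be the set covered by the codes found so far. Membership in $B$ is efficiently decidable, so we can sample from $V_B$.
2. Run the detector on $V_B$ with parameters $(t,\alpha/4)$ and fresh samples, obtaining $T$.
3. Apply Lemma 2.1 to $T$ and $\beta$, and add the resulting code.

**Analyzing the algorithm:** for every $T$,

$$V_B(T)-U(T)=\sum_{x\notin B}D(x)\,\mathrm{adv}_T(x).$$

If $B$ is deficient, this has expectation at least $2\beta$. Since $\mathrm{adv}_T\le1$, the expected $D$-mass of $\{x\notin B:\mathrm{adv}_T(x)\ge\beta\}$ is at least $\beta$. By Lemma 2.1, the round increases $D(B)$ by at least $\beta^2/(2k)$ in expectation.

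If the final set is deficient, then so are all earlier ones. Since $D(B)\le1$, the final set is deficient with probability at most $2k/(J\beta^2)\le\alpha/(n+1)$. Each code has polynomial size, because the size of $T$ does not depend on $B$. Each has length at most $\ell+b$, for a known integer $b=O(\log(s/\alpha))$.

**Combining the codes:** do this for every $\ell$, and add the identity code of length $n$. Index all the codes by strings of $a=O(\log(s/\alpha))$ bits. For each $x$, select the first among the shortest codes that cover $x$. Let $c(x)$ be its index followed by its encoding of $x$. This encoding is prefix-free and has length at most $N=a+n$. The decoder $\pi$ reads the index and applies the corresponding decoding circuit, with output $0^n$ on malformed input.

Put $K=2^{a+b+1}$. With probability $1-\alpha$, none of the $n+1$ final sets is deficient. Fix $Q$. If $Q(x)<2^{-n}$, then $Q(x)\le K\mu(x)$ because $\mu(x)\ge2^{-a-n}$. Otherwise choose $\ell$ with $2^{-\ell}\le Q(x)\le2^{1-\ell}$. If $x$ is covered at level $\ell$, then $\mu(x)\ge2^{-a-b-\ell}$, and again $Q(x)\le K\mu(x)$. The remaining points have $M_Q$-mass at most $\alpha$ for each $\ell$. ■

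### 4.4 Learning the weights

We would like to compare the data with the current measure $wU$. If $w$ appeared in the circuits that witness a difference, then the detector's parameter $t$, and with it the size of $w$, could grow polynomially in every round. So we instead divide the data by $w$, and compare the result with $U$.

*Proof of Lemma 4.3.* Let $X'=(1-\eta)X+\eta U$ and $\gamma=\eta^2/(4W^2)$, and write $p=p(t/\gamma)$. Let $\lambda$ be the largest power of two with

$$3\lambda\le\min\{\eta\gamma,\ \eta/(4p)\}.$$

For the current $w$, define the signed measure $\rho=X'-wU$.

**Multipliers:** let $g_0$ be 0 where $w\ge W$. Elsewhere let it be $1/w$ rounded down to a multiple of $\eta/W$, so that $g_0\ge(1-\eta)/w$ there. For $1\le i<W/\eta$, let $g_i=\mathbf 1_{L_i}/W$.

Every multiplier $g$ in this list vanishes on $\{w\ge W\}$, and satisfies $0\le gw\le1$ and $g\le1/\eta$. Hence

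$$\nu_g=gX'+(1-gw)U=U+g\rho$$

is a nonnegative measure of total mass $1+\rho(g)$.

We sample from it by rejection. A trial flips a fair coin. On heads it draws $u\sim X'$ and accepts with probability $\eta g(u)$. On tails it draws $u\sim U$ and accepts with probability $\eta(1-g(u)w(u))$. Thus a trial produces $u$ with probability $\frac\eta2\nu_g(u)$. Let $V_g$ be the distribution of the first accepted string in $4/(\eta\gamma)$ trials, with a uniform string as output if all trials fail.

Suppose that $|\rho(g)|\le\gamma$. Then each trial succeeds with probability at least $\eta/4$, so all trials fail with some probability $\xi\le\gamma$. We have $V_g=\frac{1-\xi}{1+\rho(g)}\nu_g+\xi U$. It follows that for every $\phi:\{0,1\}^N\to[0,1]$,

$$V_g(\phi)-U(\phi)=\frac{1-\xi}{1+\rho(g)}\ \rho\big(g\cdot(\phi-U(\phi))\big),\tag{4.4}$$

$$\nu_g(\phi)\le V_g(\phi)+2\gamma.\tag{4.5}$$

**Algorithm 4.5.** Start with $w\equiv1$. Repeat the following at most $J=2(W+1)/\lambda^2+1$ times, with fresh samples in each round.

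1. Form a list of *directions* $\psi:\{0,1\}^N\to[-1,1]$. It contains the constant $-1$, and $\pm\eta g$ for every multiplier $g$.
2. For every multiplier $g$, run the detector on $V_g$ with parameters $(t,\gamma)$, independently $\lceil(8p/\eta)\ln(2JW/\eta^2)\rceil$ times. For each output $T$, add $\eta gT$ and $\eta g(T-1)$ to the list.
3. Estimate $\rho(\psi)$ for every listed $\psi$ by sampling. Use enough samples that all estimates are within $\lambda$, except with probability $\eta/(2J)$.
4. If some $\psi$ has estimate at least $2\lambda$, replace $w$ with $\max(\eta,w+\lambda\psi)$. Otherwise halt.

Output the final $w$.

**Running time:** every direction is nonpositive on $\{w\ge W\}$, so $w$ stays in $[\eta,W+1]$. Its values are multiples of $\lambda\eta^2/W$. An update computes the new value of $w(u)$ from the old value and at most one bit $T(u)$. So the circuit for $w$ grows by a fixed polynomial *additive* amount in each round, and the total time is polynomial.

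**The algorithm halts in Step 4:** assume that all estimates are accurate, and consider

$$\Phi(w)=\tfrac12U(w^2)-X'(w).$$

A chosen direction has $\rho(\psi)\ge\lambda$, so

$$\Phi(w+\lambda\psi)\le\Phi(w)-\lambda\rho(\psi)+\lambda^2/2\le\Phi(w)-\lambda^2/2 .$$

Raising values below $\eta$ to $\eta$ does not increase $\Phi$. This is because $2^NX'(u)\ge\eta$, which makes $z\mapsto z^2/2-2^NX'(u)z$ nonincreasing for $z\le\eta$. Initially $\Phi<0$, and always $\Phi\ge-(W+1)$. Hence there are fewer than $J$ updates.

**Violations are noticed:** suppose that in some round $|\rho(g)|\le\gamma$ and the detector's guarantee applies to $V_g$. That is, $V_g$ is $(t,\gamma)$-biased, or it is $(t,\gamma)$-compressible and the detector is strong. The leading factor in (4.4) lies in $(0,2]$, so

$$\mathbb E_T\,\rho\big(\eta g\cdot(T-U(T))\big)\ge\eta/(2p).$$

The function $T-U(T)$ is a convex combination of $T$ and $T-1$. So the larger of $\rho(\eta gT)$ and $\rho(\eta g(T-1))$ has expectation at least $\eta/(2p)$. It is always at most $X'(\eta g)+U(\eta gw)\le2$. It is therefore at least $\eta/(4p)\ge3\lambda$ with probability at least $\eta/(8p)$.

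Step 2 thus lists a direction with $\rho(\psi)\ge3\lambda$, except with probability $\eta^2/(2JW)$. There are $W/\eta$ multipliers and at most $J$ rounds. With probability $1-\eta$, this failure never occurs and all estimates are accurate. Assume this from now on.

**Proof of correctness:** in the final round, every listed direction has $\rho(\psi)<3\lambda\le\eta\gamma$. Since $\rho(-1)=U(w)-1$, this gives (a). The directions $\pm\eta g$ give $|\rho(g)|\le\gamma$ for every multiplier. By the previous paragraph, no $V_g$ is $(t,\gamma)$-biased. If the detector is strong, then no $V_g$ is $(t,\gamma)$-compressible either.

For (b), let $\phi$ be a Boolean circuit of size at most $t$. By (4.5), $\nu_{g_i}(\phi)\le U(\phi)+3\gamma$. Equivalently,

$$\rho(\phi\mathbf 1_{L_i})\le3\gamma W\le\eta^2/W.$$

Since $X'\ge(1-\eta)X$, this gives (b).

For (c), take $\phi=(r/W)\mathbf 1_{\{r\le\eta W\}}$ and $\kappa=1/W$. Since $V_{g_0}$ is not compressible, (4.5) gives $\nu_{g_0}(\phi)\le1/W+3\gamma$. On $\{w<W\}$ we have $\nu_{g_0}\ge g_0X'\ge(1-\eta)^2X/w$. Hence

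$$X\Big(\frac rw\,\mathbf 1_{\{r\le\eta W,\ w<W\}}\Big)\le\frac{1+3\gamma W}{(1-\eta)^2}\le\frac{1+\eta}{(1-\eta)^2}\le1+4\eta .$$

Where $r\le\eta W$ and $w\ge W$, we have $r/w\le\eta$. Adding the two contributions gives (c). ■

## 5 Creating and appreciating on arbitrary data

*Proof of Theorem 1.2.* The first statement follows from Lemma 3.3 and Theorem 4.1.

For the second, observe that our proofs use circuits only by describing and evaluating them, and that Theorem 2.7 relativizes. So Theorem 1.1 holds relative to every oracle, where all circuits may contain oracle gates. Hirahara and Nanashima [18] construct an oracle relative to which $\mathbf{DistPH}\subseteq\mathbf{AvgP}$, while polynomial-size oracle circuits are not PAC learnable in polynomial time. Relative to this oracle the hypothesis of Theorem 1.1 holds, and hence so does its conclusion. ■

This strengthens Xiao's oracle separation, whose LTC algorithm is only guaranteed to work on samplable data. Although agnostic LTC does not give distribution-free PAC learning by a relativizing proof, it does give a robust form of his main theorem.

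**Corollary 5.1** (Appreciating from corrupted data)**.** *Suppose agnostic LTC is solvable in variation distance, as it is if $\mathbf{DistNP}\subseteq\mathbf{AvgBPP}$. Let $Q\in\mathsf{Samp}(s)$ be an unknown distribution of labelled examples, and let $D$ be any distribution with $\Delta(D,Q)\le\eta$. From samples of $D$, in time $\mathrm{poly}(s,1/\varepsilon)$ and with probability $1-\varepsilon$, one can find a classifier whose error on $Q$ exceeds that of the best Boolean function by at most $2\eta+\varepsilon$.*

*Proof.* Learn a model with accuracy $\varepsilon/2$, and label $x$ with the $y$ that maximizes $e(x,y)$. The contribution of $x$ to the excess error is at most $\sum_y|Q(x,y)-e(x,y)|$. Since $e$ has total mass at most 1, these contributions sum to at most $2-2\,\mathrm{ov}(e,Q)\le2\eta+\varepsilon$. ■

The term $2\eta$ is unavoidable, as in [5]: by moving mass $\eta$, the adversary can make the label of a point of mass $2\eta$ uniformly random.

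## 6 Agnostic LTC implies breaking hitting set generators

*Proof of Theorem 1.3.* Suppose that there are no HSG against polynomial-size circuits. The proof of Theorem 1.1, including the reductions behind Theorem 2.7, uses $R$ only as a subroutine on inputs of polynomial length. Supplying the circuits for $R$ as advice gives a non-uniform learner.

Conversely, suppose that such a learner exists, and fix $G$ as in Definition 2.6. Let $Q$ be the output distribution of $G_L$ on a uniform seed. It has a sampler of size $\mathrm{poly}(L)$, and $Q(y)\ge2^{-L+\sqrt L}$ for every $y$ in the range.

Let $S$ be any nonempty subset of the range, and let $D$ be uniform on $S$. Applying (2.1) with $\varepsilon=1/2$ shows that there is an evaluator $e$, whose size is a fixed polynomial in $L$, such that

$$\mathbb E_{y\sim D}\log\frac1{e(y)}\le L-\sqrt L+1 .$$

Put $b=L-\lceil\sqrt L/2\rceil$ and $A_S=\{y:e(y)\ge2^{-b}\}$. Since $e$ has total mass at most 1, we have $|A_S|\le2^b$ and $\log(1/e)\ge0$. By Markov's inequality, for large $L$,

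$$D(A_S)\ge1-\frac{L-\sqrt L+1}{b}\ge\frac1{4\sqrt L}.$$

Start with $S$ equal to the whole range, and repeatedly replace $S$ with $S\setminus A_S$. After at most $\lceil4L^{3/2}\rceil$ steps, $S$ is empty. The union of the sets $A_S$ used along the way is decided by a polynomial-size circuit. It contains the range of $G_L$, and its density is at most $\lceil4L^{3/2}\rceil2^{-\sqrt L/2}=o(1)$. This circuit is the required $R$. ■

## References

[1] N. Abe and M. K. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 9, 1992.

[2] B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. In *Proc. FOCS*, 2008.

[3] A. Bogdanov and L. Trevisan. Average-case complexity. *Foundations and Trends in Theoretical Computer Science*, 2(1), 2006.

[4] O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. In *Proc. COLT*, 2019.

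[5] N. H. Bshouty, N. Eiron, and E. Kushilevitz. PAC learning with nasty noise. *Theoretical Computer Science*, 288(2), 2002.

[6] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos, and P. Tankala. Agnostic learning by imitating. arXiv:2611.05346, 2026.

[7] S. Chan, I. Diakonikolas, R. A. Servedio, and X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. In *Proc. NIPS*, 2014.

[8] H. Goldberg and V. Kabanets. Improved learning from Kolmogorov complexity. In *Proc. CCC*, 2023.

[9] H. Goldberg, V. Kabanets, Z. Lu, and I. C. Oliveira. Probabilistic Kolmogorov complexity with applications to average-case complexity. In *Proc. CCC*, 2022.

[10] H. Goldberg, M. Nanashima, and I. C. Oliveira. Learning, compression, and meta-complexity. arXiv:2610.16535, 2026.

[11] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33(4), 1986.

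[12] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In *Proc. STOC*, 1989.

[13] P. Gopalan, O. Reingold, V. Sharan, and U. Wieder. Multicalibrated partitions for importance weights. In *Proc. ALT*, 2022.

[14] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4), 1999.

[15] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *Proc. ICML*, 2018.

[16] S. Hirahara. Non-black-box worst-case to average-case reductions within NP. In *Proc. FOCS*, 2018.

[17] S. Hirahara. Average-case hardness of NP from exponential worst-case hardness assumptions. In *Proc. STOC*, 2021.

[18] S. Hirahara and M. Nanashima. On worst-case learning in relativized Heuristica. In *Proc. FOCS*, 2021. ECCC TR21-161.

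[19] S. Hirahara and M. Nanashima. Learning in Pessiland via inductive inference. In *Proc. FOCS*, 2023.

[20] S. Hirahara and M. Nanashima. Complexity-theoretic universal inductive inference. ECCC TR25-092, 2025.

[21] T. Hiroka, M.-H. Hsieh, and T. Morimae. Hardness of quantum distribution learning and quantum cryptography. arXiv:2507.01292, 2025.

[22] R. Impagliazzo and L. A. Levin. No better ways to generate hard NP instances than picking uniformly at random. In *Proc. FOCS*, 1990.

[23] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. In *Proc. FOCS*, 1989.

[24] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. On the learnability of discrete distributions. In *Proc. STOC*, 1994.

[25] M. Kearns, R. E. Schapire, and L. Sellie. Toward efficient agnostic learning. In *Proc. COLT*, 1992.

[26] P. K. Kothari and R. Livni. Agnostic learning by refuting. arXiv:1709.03871, 2017.

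[27] Z. Lu, I. C. Oliveira, and M. Zimand. Optimal coding theorems in time-bounded Kolmogorov complexity. In *Proc. ICALP*, 2022.

[28] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proc. CCC*, 2009.

[29] S. Vadhan. On learning vs. refutation. In *Proc. COLT*, 2017.

[30] D. Xiao. Learning to create is as hard as learning to appreciate. In *Proc. COLT*, 2010. Theorem numbers refer to the version of February 26, 2010.

[31] A. C. Yao. Theory and applications of trapdoor functions. In *Proc. FOCS*, 1982.

## A Omitted Proofs

### A.1 Reconstruction

We use the Goldreich–Levin theorem [12] in the following form. Given $\delta>0$ and oracle access to $F:\mathbb F_2^n\to\mathbb F_2$, a randomized algorithm outputs a list in time $\mathrm{poly}(n/\delta)$. Every $x$ with $\Pr_y[F(y)=\langle x,y\rangle]\ge\frac12+\delta$ appears in the list with probability at least $1/2$.

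*Proof of Lemma 2.1.* We apply Yao's next-bit argument [31]. Choose uniformly $i\in[k]$, all rows of $H$ other than row $i$, and bits $z_i,\dots,z_k$. For $a\in\{0,1\}^{i-1}$, define $F_a(y)$ as follows. Put $y$ in row $i$ of $H$. Output $z_i$ if $T(H,(a,z_i,\dots,z_k))=1$, and output $1-z_i$ otherwise.

Fix $x$ with $\mathrm{adv}_T(x)\ge\beta$. Let $a(x)$ be the first $i-1$ bits of $Hx$, which do not depend on row $i$. Let $p_j$ be the acceptance probability of $T(H,z)$ when $H$ is uniform, the first $j$ bits of $z$ agree with $Hx$, and the rest are uniform.

For a given $i$, the probability that $F_{a(x)}(y)=\langle x,y\rangle$, over $y$ and the other choices, is $\frac12+p_i-p_{i-1}$. Averaging over $i$ gives at least $\frac12+\beta/k$. So with probability at least $\beta/k$ over our choices, $F_{a(x)}$ agrees with $\langle x,\cdot\rangle$ on at least a $\frac12+\beta/(2k)$ fraction of inputs.

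Choose and fix coins for the Goldreich–Levin algorithm with $\delta=\beta/(2k)$. The encoder outputs $a(x)$, padded to $k$ bits, followed by the position of $x$ in the list for $F_{a(x)}$ (any position if $x$ is absent). The decoder recomputes the list and returns the indicated entry. Then $x$ is covered with probability at least $\beta/(2k)$. ■

### A.2 Approximating densities

*Proof of Lemma 3.5.* We first verify the hypothesis of Theorem 2.7. Given an oracle $O:\{0,1\}^a\to\{0,1\}$, run the detector on $V=(x,O(x))$ for uniform $x$, obtaining $T$. Pick a uniform bit $b$. Draw a fresh $u$ from $V$ if $b=1$ and from $U$ otherwise, and accept if $T(u)=b$.

If $O$ has a circuit of size $t_0$, then $V$ is $(O(t_0),1/2)$-biased, so we accept with probability at least $\frac12+1/\mathrm{poly}(t_0)$. If $O$ is a random function, its value at a fresh point is uniform unless that point was already queried. We then accept with probability at most $\frac12+\mathrm{poly}(t_0)2^{-a}$. So Theorem 2.7 provides an inverter $I$.

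As in [2], we use $I$ to estimate a posterior probability. Let $C$ take a uniform bit $b$ and further random bits. It outputs a sample from $P$ if $b=1$, and a uniform string otherwise. Its output distribution is $M=(U+P)/2$, and

$$\tau(u):=\Pr[b=1\mid C\text{ outputs }u]=\frac{r(u)}{1+r(u)}.$$

Put $\delta'=\delta/(8(W+1)^2)$. Let $\tau'(u)$ be the probability that $I(C,\delta',u)$ returns an input with $b=1$. The guarantee of $I$ gives $M(|\tau'-\tau|)\le\delta'$. Average $\lceil1/\delta'^2\rceil$ independent runs of $I$, and fix the best choice of coins. This gives a circuit $\hat\tau$ with values in $[0,1]$ and $M(|\hat\tau-\tau|)\le2\delta'$.

The map $z\mapsto\min(z/(1-z),W)$, with value $W$ at $z=1$, is $(W+1)^2$-Lipschitz on $[0,1]$. It sends $\tau$ to $\min(r,W)$. Apply it to $\hat\tau$ and round down, with error at most $\delta/4$, to obtain $\hat r$. Since $U+P=2M$,

$$(U+P)\big(|\hat r-\min(r,W)|\big)\le4\delta'(W+1)^2+\delta/2=\delta .\qquad■$$
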